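# Trading Byzantine Bias for Variance: The Complexity of Byzantine-Tolerant Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation is biased when regular workers hold different data. In smooth minimization, one can nevertheless reach the best possible residual at the attack-free rate. We determine what each attainable residual costs for the variational inequalities studied by Tupitsa et al. (2023). Consider $n$ workers, of which $B<n/2$ are Byzantine, heterogeneity $\zeta$, target residual $\varepsilon$, and attack-free iteration count $T$. Up to a factor $\widetilde O(T)$, the dimension-free query complexity is

$$\Big(1+\min\Big\{\frac{\zeta^2T}{n\varepsilon^2},\ \frac nB\Big\}\Big)^{\Theta(B)}.$$

The upper bound follows from a general randomized aggregation scheme that exchanges Byzantine bias for variance at a known cost in success probability. The lower bound holds for every randomized method, even on smooth min-max problems whose local objectives differ only by linear terms. Methods that see only the output of an agnostic robust aggregator admit no dimension-free bound at all.

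## 1 Introduction

Adversarial training, generative adversarial networks and multi-agent learning lead to min-max problems and, more generally, to variational inequalities (VIs). Large instances are solved by many workers, and some of these workers may be *Byzantine*: they can collude and send arbitrary messages.

For smooth minimization, their effect is well understood. Heterogeneous data create an unavoidable error floor. Gradient descent with robust aggregation drives the gradient norm to this floor at its usual rate, even without convexity (Karimireddy et al., 2022; Allouah et al., 2023a,b). The proof relies on the decrease of the objective, which has no counterpart for VIs.

Tupitsa et al. (2023) developed Byzantine-tolerant methods for quasi-strongly monotone VIs. For heterogeneous data, their bounds give a residual that exceeds the floor by the condition number. They give nothing when the monotonicity parameter vanishes. This leaves open how much Byzantine tolerance costs once the problem is no longer one of minimization. *We answer this question for every Byzantine minority and every accuracy above the floor, up to the attack-free factor and a constant in the exponent.*

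### 1.1 Setting

The workers are split as $[n]=\mathcal G\sqcup\mathcal B$ into $G$ regular and $B$ Byzantine ones, where $1\le B<n/2$. The problem is to

$$\text{find }x\in\mathbb R^d\text{ with }\|F(x)\|\le\varepsilon,\qquad F=\frac1G\sum_{i\in\mathcal G}F_i. \tag{1}$$

In one *query*, the server broadcasts a point $x$ and receives reports $g_1,\dots,g_n$ labeled by their senders. Regular workers report $g_i=F_i(x)$. Stochastic reports are covered in Section 2.2. Byzantine workers know the problem, the method and everything that has happened so far, but not the server's future random draws. The output point counts as a query.

We write $g_S$ for the mean of the reports in $S\subseteq[n]$, and put $\delta=B/n$ and $\delta_*=B/(n-2B)$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumptions.** We use the operator assumptions of Tupitsa et al. (2023). The server knows $B$ and the parameters below.

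**Assumption 1.** For some $\zeta>0$ and all $x$, we have $\frac1G\sum_{i\in\mathcal G}\|F_i(x)-F(x)\|^2\le\zeta^2$.

**Assumption 2.** There are $\mu\ge0$ and a zero $x^*$ of $F$ with $\|x^*\|\le R$ such that
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x. \tag{QSM}$$

**Assumption 3.** At least one of the following holds:
$$\|F(x)-F(y)\|\le L\|x-y\|\quad\text{for all }x,y, \tag{Lip}$$
$$\langle F(x),x-x^*\rangle\ge\|F(x)\|^2/L\quad\text{for all }x. \tag{SC}$$

For $\mu=0$, (QSM) is the Minty condition. Throughout, $\mu\le L$ and

$$20\sqrt{\delta_*}\,\zeta\le\varepsilon\le LR. \tag{2}$$

An error of order $\sqrt{\delta_*}\zeta$ is unavoidable already in quadratic minimization (Allouah et al., 2023b), and the origin solves (1) when $\varepsilon\ge LR$. So (2) is the whole meaningful range, up to a constant. Our bounds involve

$$T=\min\Big\{\frac{L^2R^2}{\varepsilon^2},\frac L\mu\Big\},\qquad K=\frac{\delta\zeta^2T}{\varepsilon^2},\qquad \mathcal E(K)=B\log\Big(1+\frac{\min\{K,n\}}B\Big).$$

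Up to a logarithm, $T$ is the usual iteration count without attacks.

**Robust aggregation.** We call an aggregation rule *consistent* if it returns $g$ whenever $n-B$ of its inputs equal $g$. Every agnostic $(\delta,c)$-robust aggregator in the sense of Karimireddy et al. (2022) is consistent, because its error bound is zero on such inputs.

### 1.2 Our Contributions

**Table 1.** Queries needed to solve (1). Constant and logarithmic prefactors are omitted.

| Setup | Method | Accuracy | Queries |
|---|---|---|---|
| $F=\nabla f$, (Lip) | Robust gradient descent (Allouah et al., 2023a) | (2) | $L^2R^2/\varepsilon^2$ |
| VI, $\mu>0$ | SGDA-RA, SEG-RA (Tupitsa et al., 2023) | $\varepsilon\gtrsim\frac L\mu\sqrt{\delta_*}\zeta$ | $L/\mu$ |
| VI | Search over all regular sets | (2) | $T\binom nB$ |
| VI | **Theorem 2** | (2) | $Te^{C\mathcal E(K)}$ |
| Min-max | Any method, **Theorem 3** | (2) | at least $e^{c\mathcal E(K)}$ |
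| Min-max | Consistent aggregation, **Theorem 4** | (2), $K\ge C$ | at least $e^{c\sqrt d}$ |

- **Trading bias for variance.** We construct a randomized aggregation rule whose law is close, in relative entropy, to one under which all aggregates are essentially unbiased (Theorem 1). The rule works with any adaptive method and assumes nothing about the operator.

- **Methods that reach the error floor.** With this rule, gradient descent-ascent and extragradient reach every accuracy in (2) within $\widetilde O(T)e^{C\mathcal E(K)}$ queries (Theorem 2). Since $\mathcal E(K)\le K$, this is bounded independently of $d$ and $n$.

- **Matching lower bounds.** The exponent $\mathcal E(K)$ is optimal in all parameters simultaneously (Theorem 3). It cannot be attained through consistent aggregation (Theorem 4).

### 1.3 Related Work

**Byzantine-robust minimization.** Karimireddy et al. (2021, 2022) and Allouah et al. (2023a,b) developed robust aggregation and identified its error floor. Shi et al. (2025) study optimal complexity for strongly convex and non-convex objectives. Gaucher et al. (2026) treat the aggregate as an inexact gradient. Theorem 4 shows that, for VIs, keeping only the aggregate loses essential information.

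**Complexity of VIs and min-max problems.** Without attacks, our classes are tractable (Diakonikolas et al., 2021; Loizou et al., 2021; Anagnostides et al., 2025). General fixed-point problems need exponentially many queries (Hirsch et al., 1989; see Rubinstein, 2016, for the Euclidean norm). For min-max problems, Daskalakis et al. (2021) proved hardness under joint constraints. Under product constraints, Bernasconi and Castiglioni (2026) proved PPAD-hardness, and Bernasconi et al. (2026) proved an exponential query bound at inverse-polynomial accuracy. Our instances differ in that they are easy once $\mathcal G$ is known.

**On the results of Tupitsa et al. (2023).** Their heterogeneous bounds have the optimal order for the *distance* to $x^*$ when $\mu>0$. We study the residual, which remains meaningful for $\mu=0$. Their methods with checks of computations, and the earlier method of Adibi et al. (2022), are analyzed for homogeneous data.

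**Borrowed techniques.** Our first rule randomizes centered clipping (Karimireddy et al., 2021). The second treats a leading principal subspace separately, as Lai et al. (2016) do. Its analysis uses the standard information bound for Bayesian mixtures (Barron, 1987), much as in sparse online regression (Gerchinovitz, 2013). Lemma D.2 adapts the path constructions of Lin and Sternfeld (1985) and Hirsch et al. (1989), with a random embedding as in Carmon et al. (2020). Lemma D.3 builds on the idea of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026) of nesting two hard problems and cancelling an unknown scalar by a grid of regularizers. We need a version with dimension-free constants and prove it in full.

## 2 Main Results

### 2.1 Randomized Aggregation

An *environment* is any adaptive, possibly randomized strategy that, in rounds $t=1,\dots,N$, produces reports $g^t_1,\dots,g^t_n$ and then observes an aggregate $\widehat g^t$. We require only that, for a fixed unknown set $\mathcal G$ of size $G$,

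$$\frac1G\sum_{i\in\mathcal G}\|g_i^t-g^t_{\mathcal G}\|^2\le\zeta^2\quad\text{for all }t. \tag{3}$$

An optimization method together with the workers is an environment.

**Theorem 1.** *Let $s_1,\dots,s_N>0$, and define $\Delta^{-2}=\sum_ts_t^{-2}$ and $K_1=\delta\zeta^2/\Delta^2$. There is a randomized aggregation rule, depending only on $n,B,\zeta$ and $(s_t)$, with the following property. For any environment, let $\mathbf P$ be the law of the interaction. Then there is a law $\mathbf Q$, obtained by changing only the distributions of the rule's random draws, such that*

$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le\log2+C\,\mathcal E(K_1)$$

*and, under $\mathbf Q$, conditionally on the past and the current reports,*

$$\|\mathbb E\widehat g^t-g_{\mathcal G}^t\|\le\Delta,\qquad \mathbb E\|\widehat g^t-\mathbb E\widehat g^t\|^2\le s_t^2.$$

*If $K_1\le B$, the bias is exactly zero.*

For $s_t\equiv s$, the bias is at most $s/\sqrt N$. Any guarantee that a method achieves with probability $1/2$ under such noise therefore holds under attack with probability at least $e^{-C(1+\mathcal E(K_1))}$ (Lemma A.1). The law $\mathbf Q$ depends on $\mathcal G$ and is used only in the analysis. The rule takes one of two forms.

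**Gaussian weights ($K_1\le B$).** Let $z^t$ be the rough center defined in Appendix B.1. Put $\tau=22\zeta/\sqrt\delta$, and let $\tilde d_i^t$ be $g_i^t-z^t$ clipped to norm $\tau$. Return

$$\widehat g^t=z^t+\sum_{i=1}^n\Big(\frac1n+\omega_i^t\Big)\tilde d_i^t,\qquad \omega^t\sim\mathcal N\Big(0,\frac{s_t^2}{2B\tau^2}I_n\Big). \tag{4}$$

**Random subsets ($K_1>B$).** Put $r=B+\lceil K_1\rceil$ and $q=\max\{B,\lfloor nB^2/(2K_1^2)\rfloor\}$. Let $\Pi_t$ project onto the $r$ leading left singular vectors of $[g_1^t,\dots,g_n^t]$, or onto its column space if the rank is smaller. Let $\varphi_{t,S}$ be the density of $\mathcal N(\Pi_tg_S^t,\,s_t^2\Pi_t/r)$ on the range of $\Pi_t$. Draw $y^t$ from the mixture of the $\varphi_{t,S}$ over all $S$ of size $n-q$, with weights proportional to $\prod_{u<t}\varphi_{u,S}(y^u)$. Return

$$\widehat g^t=y^t+(I-\Pi_t)g^t_{[n]}. \tag{5}$$

If the server's draws are private, Bayes' rule shows that it suffices to pick one uniform $S$ at the start and sample every $y^t$ from $\varphi_{t,S}$. Theorem 1 is proved in Appendix B.

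### 2.2 Methods with Randomized Aggregation

Let $\widehat g(x)$ be the aggregate of a query at $x$, and let $\gamma=1/(8L)$. A *run* starts at $x^0=0$ and iterates

$$x^{t+1}=x^t-\gamma\widehat g(x^t)\ \text{ under (SC)},\qquad x^{t+1}=x^t-\gamma\widehat g\big(x^t-\gamma\widehat g(x^t)\big)\ \text{ under (Lip)}. \tag{6}$$

The server performs several runs. It outputs the queried point whose residual, estimated by Lemma A.2, is smallest. Appendix C gives the noise levels and the proof.

**Theorem 2.** *Let Assumptions 1–3 and (2) hold, and let $p\in(0,1/2]$. With probability at least $1-p$, this method solves (1) using at most*

$$C\,T\log\Big(\frac{eLR}\varepsilon\Big)\,e^{C\mathcal E(K)}\log\frac1p$$

*queries. The same holds if regular reports have arbitrary errors of norm at most $\eta=\min\{\zeta,2^{-13}\varepsilon/\sqrt T\}$.*

The last statement covers unbiased stochastic oracles of variance $\sigma^2$. A geometric median of means over $O((1+\sigma^2/\eta^2)\log(1/p'))$ samples has error at most $\eta$ with probability $1-p'$ (Minsker, 2015). If the method makes $N$ queries, taking $p'=p/(nN)$ adds at most $p$ to its failure probability.

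### 2.3 Lower Bounds

A *min-max instance* is one in which every worker, regular or Byzantine, reports $F_i=(\nabla_uf_i,-\nabla_vf_i)$ for a fixed smooth function $f_i(u,v)$. We also require that the $f_i$ differ only by linear terms, and that Assumptions 1 and 2, (Lip) and (SC) all hold.

**Theorem 3.** *Fix parameters satisfying (2). Every randomized method making at most $ce^{c\mathcal E(K)}$ queries fails to solve (1), with probability at least $3/4$, on some min-max instance of dimension $O(1+\mathcal E(K)^2+\min\{K,n\})$.*

The method may use worker identities, the full history and unlimited computation. Recomputing reports does not help, since every worker evaluates a fixed operator correctly.

**Corollary 1.** *Under Assumptions 1–3 and (2), let $N^*$ be the least number of queries that solves (1) with probability $1/2$ in every dimension. Then*

$$c\,e^{c\mathcal E(K)}\le N^*\le C\,T\log(eLR/\varepsilon)\,e^{C\mathcal E(K)}.$$

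The factor $e^{\Theta(\mathcal E(K))}$ has three regimes:

| Range | Factor |
|---|---|
| $K\le B$ | $\exp\Theta(\delta\zeta^2T/\varepsilon^2)$ |
| $B\le K\le n$ | $(2K/B)^{\Theta(B)}$ |
| $K\ge n$ | $\binom nB^{\Theta(1)}$ |

For example, let $\mu=0$ and $\delta=1/10$, and let $\varepsilon$ be the lower endpoint of (2). Minimization then takes $O(T)$ queries, while for min-max problems the factor is $\exp\Theta(\min\{T,n\})$.

**Theorem 4.** *Fix parameters satisfying (2) with $K\ge C$, and an integer $m\ge C$. Consider a randomized method that sees the reports only through a consistent aggregation rule and makes at most $e^{cm}$ queries. It fails to solve (1), with probability at least $3/4$, on some min-max instance of dimension $O(m^2)$. The same holds if the rule is applied to identically initialized worker momenta.*

This covers SGDA-RA, SEG-RA and M-SGDA-RA with agnostic aggregators. When $K$ is a large constant, they need $e^{\Omega(\sqrt d)}$ queries, while Theorem 2 needs $\widetilde O(T)$. Theorems 3 and 4 are proved in Appendix D.

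## 3 Conclusion

For quasi-strongly monotone and Minty VIs with heterogeneous data, the cost of Byzantine tolerance is governed by the single exponent $\mathcal E(K)$. Randomized aggregation attains it, and no method improves on it.

The results have limits. The constants in the two exponents differ and are not optimized. The hard instances are not monotone, so the lower bounds do not apply to monotone operators. We count queries, and the direct implementation of (5) is expensive for the server unless its draws are private. Finally, we do not treat heterogeneity that grows with $\|F(x)\|$.

## A Auxiliary Results

The function $\mathcal E$ is concave and nondecreasing, with $\mathcal E(0)=0$. For $u\ge0$ and $a\ge1$,

$$\min\{u,B\}\log2\le\mathcal E(u)\le u,\qquad\mathcal E(au)\le a\,\mathcal E(u). \tag{7}$$

We also use the identity

$$\|\mathbf 1_{\mathcal G}/G-\mathbf 1/n\|^2=1/G-1/n=\delta/G. \tag{8}$$

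**Lemma A.1.** *If $\mathbf Q(A)\ge1/2$, then $\mathbf P(A)\ge\frac14e^{-2\mathrm{KL}(\mathbf Q\|\mathbf P)}$.*

*Proof.* By data processing, $\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(A)\log(1/\mathbf P(A))-\log2$. ∎

The next estimator is the classical least trimmed squares mean, applied coordinatewise.

**Lemma A.2.** *Define each coordinate of $\check g$ as the mean of the $G$ reported values that have the least variance in that coordinate. Under (3), $\|\check g-g_{\mathcal G}\|\le2\sqrt{\delta_*}\zeta$.*

*Proof.* Fix a coordinate and write $V_S$ for the variance over $S$. For nonempty $I\subseteq S$, the variance decomposition gives $(g_I-g_S)^2\le\frac{|S|-|I|}{|I|}V_S$. Let $S$ be the selected set and $I=S\cap\mathcal G$. Then $|I|\ge n-2B$ and $V_S\le V_{\mathcal G}$. So both $g_S$ and $g_{\mathcal G}$ lie within $\sqrt{\delta_*V_{\mathcal G}}$ of $g_I$. Square and sum over coordinates. ∎

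## B Proofs for Randomized Aggregation

We drop the round index when it is clear.

### B.1 A rough center

Call a report *dense* if at least $0.4n$ reports lie within $6\zeta$ of it. As long as all dense reports of a round are within $18\zeta$ of one another, let $z$ be any dense report.

In the first round in which two dense reports are more than $18\zeta$ apart, choose one of the two by a fair coin. Let $A$ be the set of workers whose reports lie within $6\zeta$ of it. In this round and all later ones, let $z$ be the coordinatewise median of the reports from $[n]\setminus A$.

**Lemma B.1.** *If the coin, when tossed, picks the report farther from $g_{\mathcal G}$, then $\|z-g_{\mathcal G}\|\le21\zeta$ in every round.*

*Proof.* By Markov's inequality, at least $8G/9>4n/9$ regular reports lie within $3\zeta$ of $g_{\mathcal G}$. All of them are dense. This proves the claim before the toss.

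At the toss, the chosen report is more than $9\zeta$ from $g_{\mathcal G}$. Thus $A$ contains at most $G/9$ regular workers, and hence more than $n/4$ Byzantine ones. Its complement has at least $4n/9$ regular and at most $n/4$ Byzantine workers.

In each coordinate, at least half of this complement lies at or beyond the median, as seen from $g_{\mathcal G}$. At least $(4n/9-n/4)/2=7n/72$ of these workers are regular. Summing over coordinates gives $\frac{7n}{72}\|z-g_{\mathcal G}\|^2\le G\zeta^2$, which suffices. ∎

### B.2 Proof of Theorem 1 for $K_1\le B$

Under $\mathbf Q$, let the coin fall as in Lemma B.1. This contributes at most $\log2$ to the relative entropy. With $d_i=g_i-z$, we then have

$$\sum_{i\in\mathcal G}\|d_i\|^2\le G(1+21^2)\zeta^2\le G\delta\tau^2,\qquad\sum_{i=1}^n\|\tilde d_i\|^2\le G\delta\tau^2+B\tau^2\le2B\tau^2.$$

Under $\mathbf Q$, also shift the mean of $\omega$ to the vector $a$ given by

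$$a_i=\frac{\mathbf 1\{i\in\mathcal G\}}G\max\Big\{1,\frac{\|d_i\|}\tau\Big\}-\frac1n.$$

The conditional mean of (4) becomes $z+\frac1G\sum_{i\in\mathcal G}d_i=g_{\mathcal G}$. Its conditional variance is $\frac{s_t^2}{2B\tau^2}\sum_i\|\tilde d_i\|^2\le s_t^2$. By (8),

$$\|a\|\le\sqrt{\delta/G}+\frac1{G\tau}\Big(\sum_{i\in\mathcal G}\|d_i\|^2\Big)^{1/2}\le2\sqrt{\delta/G}.$$

Since $B/G\le2\delta$, the relative entropy of the shift in round $t$ is

$$\frac{B\tau^2\|a\|^2}{s_t^2}\le\frac{8\delta^2\tau^2}{s_t^2}=\frac{C\delta\zeta^2}{s_t^2}.$$

The environment follows the same strategy under both laws. The chain rule therefore gives $\mathrm{KL}(\mathbf Q\|\mathbf P)\le\log2+CK_1$, and (7) finishes the proof. ∎

### B.3 Proof of Theorem 1 for $K_1>B$

Here $r\le3K_1$ and $B\le q\le n/2$. Under $\mathbf Q$, draw $y^t$ from $\varphi_{t,\mathcal G}$. The conditional variance of (5) is then at most $s_t^2$.

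*Bias.* Let $M=[g_1,\dots,g_n]$. Let $M_0$ have columns $g_i-g_{\mathcal G}$ for $i\in\mathcal G$ and zero otherwise. The matrix $M-M_0$ has rank at most $B+1$, so Weyl's inequality gives

$$\sigma_{r+1}(M)^2\le\sigma_{r-B}(M_0)^2\le\frac{\|M_0\|_F^2}{r-B}\le\frac{G\zeta^2}{K_1}.$$

The bias equals $(I-\Pi)M(\mathbf 1/n-\mathbf 1_{\mathcal G}/G)$. By (8), its squared norm is at most $\delta\zeta^2/K_1=\Delta^2$.

*Relative entropy.* The normalizing constants of the mixture weights telescope, so

$$\frac{d\mathbf P}{d\mathbf Q}=\operatorname*{avg}_{|S|=n-q}\ \prod_{t=1}^N\frac{\varphi_{t,S}(y^t)}{\varphi_{t,\mathcal G}(y^t)}.$$

The fraction of these sets that lie inside $\mathcal G$ is $p_0=\binom qB/\binom nB\ge(q/(en))^B$. Keep only those sets and apply Jensen's inequality to the logarithm. Taking the conditional expectation over each $y^t$ gives

$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le\log\frac1{p_0}+\sum_t\frac r{2s_t^2}\,\mathbb E_{\mathbf Q}\operatorname*{avg}_{S\subseteq\mathcal G,\ |S|=n-q}\|g_S^t-g_{\mathcal G}^t\|^2.$$

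The inner average is taken with the reports fixed, so their adaptivity plays no role. By the variance formula for sampling without replacement, it is at most

$$\frac{q-B}{(n-q)(G-1)}\zeta^2\le\frac{8(q-B)\zeta^2}{n^2}.$$

Since $\zeta^2\sum_ts_t^{-2}=K_1/\delta$, the sum over $t$ is at most $12K_1^2(q-B)/(nB)\le6B$.

Finally, $q\ge\max\{B,nB^2/(4K_1^2)\}$, so

$$\log(1/p_0)\le B\log\big(e\min\{n/B,\,4K_1^2/B^2\}\big)\le B\log(4e)+2\mathcal E(K_1).$$

By (7), $B\le\mathcal E(K_1)/\log2$, which proves the bound. ∎

## C Proofs for Methods with Randomized Aggregation

### C.1 One iteration

**Lemma C.1.** *Suppose that each error $\widehat g(\cdot)-F(\cdot)$ in an iteration of (6) has conditional mean of norm at most $b$ and conditional second moment at most $v^2$, where $b\le v$. Let $D=\|x-x^*\|$. Then the next iterate satisfies*

$$\mathbb E\|x^+-x^*\|^2\le(1-\gamma\mu)D^2+2\gamma bD-\tfrac14\gamma^2\|F(x)\|^2+15\gamma^2v^2.$$

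*Proof.* Under (SC), expanding the square gives

$$\mathbb E\|x^+-x^*\|^2\le D^2-2\gamma\langle F(x),x-x^*\rangle+2\gamma bD+2\gamma^2\|F(x)\|^2+2\gamma^2v^2.$$

The claim follows from $2\gamma\langle F(x),x-x^*\rangle\ge\gamma\mu D^2+8\gamma^2\|F(x)\|^2$.

Under (Lip), write $g=F(x)+\xi$, $\tilde x=x-\gamma g$ and $\tilde g=F(\tilde x)+\tilde\xi$. Then

$$\|x^+-x^*\|^2=D^2-2\gamma\langle\tilde g,\tilde x-x^*\rangle+\gamma^2\|\tilde g-g\|^2-\gamma^2\|g\|^2.$$

Lipschitzness gives $\|\tilde g-g\|^2\le3(\|g\|^2/64+\|\xi\|^2+\|\tilde\xi\|^2)$. Conditionally on $\tilde x$, the inner-product term has expectation at most

$$-2\gamma\mu\|\tilde x-x^*\|^2+2\gamma b\|\tilde x-x^*\|\le-\gamma\mu D^2+2\gamma bD+\gamma^2\Big(\tfrac14\|g\|^2+\tfrac18\|g\|^2+8b^2\Big).$$

The total coefficient of $\gamma^2\|g\|^2$ is at most $-1/2$. Conclude with $\|g\|^2\ge\frac12\|F(x)\|^2-\|\xi\|^2$. ∎

### C.2 Proof of Theorem 2

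*Parameters.* Put $s=\varepsilon/64$, $\theta=1/(16T)$ and $N_1=\lceil2^{13}T\rceil$. Let $N_0=0$ if $T=L^2R^2/\varepsilon^2$, and $N_0=\lceil32T\log(LR/\varepsilon)\rceil$ otherwise. A run has $N_0+N_1$ iterations. The queries of iteration $t$ use the noise level

$$s_t^2=s^2(1-\theta/2)^{-\max\{N_0-t,\,0\}}.$$

Inexact regular reports satisfy (3) with $2\zeta$ in place of $\zeta$, and we apply Theorem 1 with this value. Summing over the queries of a run gives

$$N_1/s^2\le\Delta^{-2}\le2(N_1+32T)/s^2.$$

Hence $K_1\le CK$, and $\mathrm{KL}(\mathbf Q\|\mathbf P)\le\log2+C\mathcal E(K)$ by (7).

*One run under $\mathbf Q$.* Both $\Delta$ and $\eta$ are at most $s/\sqrt{N_1}$. So Lemma C.1 applies with $b=2s/\sqrt{N_1}$ and $v^2=2s_t^2$. Let $a_t=\mathbb E_{\mathbf Q}\|x^t-x^*\|^2$. Using $2\gamma bD\le D^2/N_1+4\gamma^2s^2$, we obtain

$$a_{t+1}\le(1-\gamma\mu+1/N_1)a_t-\tfrac14\gamma^2\,\mathbb E_{\mathbf Q}\|F(x^t)\|^2+34\gamma^2s_t^2. \tag{9}$$

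We claim that $a_{N_0}\le65T\gamma^2\varepsilon^2$. If $T=L^2R^2/\varepsilon^2$, this follows from $a_0\le R^2=64T\gamma^2\varepsilon^2$. Otherwise $\gamma\mu=2\theta$, so the first coefficient in (9) is at most $1-\theta$, and

$$a_{N_0}\le e^{-\theta N_0}R^2+34\gamma^2s^2\sum_{j\ge1}\frac{(1-\theta)^{j-1}}{(1-\theta/2)^j}\le64\gamma^2\varepsilon^2+\frac{68\gamma^2s^2}\theta\le65T\gamma^2\varepsilon^2.$$

Now drop $-\gamma\mu$ from (9) and sum over $N_0\le t<N_0+N_1$ with weights $(1+1/N_1)^{-(t-N_0+1)}\in[1/e,1]$. The distances telescope, giving

$$\mathbb E_{\mathbf Q}\min_t\|F(x^t)\|^2\le\frac{260e\,T\varepsilon^2}{N_1}+136s^2\le\frac{\varepsilon^2}8.$$

So, with $\mathbf Q$-probability at least $1/2$, the run queries a point of residual at most $\varepsilon/2$.

*Repetition and selection.* By Lemma A.1, this event has $\mathbf P$-probability at least $p_1=\frac1{16}e^{-C\mathcal E(K)}$. The bound holds for every environment, and hence conditionally on all earlier runs. Among $\lceil p_1^{-1}\log(1/p)\rceil$ runs, one therefore succeeds with probability at least $1-p$.

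At every queried point, Lemma A.2 and (2) give $\|\check g-F(x)\|\le4\sqrt{\delta_*}\zeta+\eta\le\varepsilon/4$. If some run succeeds, the point minimizing $\|\check g\|$ thus has residual at most $\varepsilon$. ∎

## D Proofs of the Lower Bounds

We first build a function whose approximate stationary points are hard to find. We then add a weak drift toward $x^*$, which restores (QSM) and (SC). The direction of this drift is determined by the unknown set $\mathcal G$.

### D.1 A hard fixed-point problem

Let $e(0),\dots,e(J)$ be the standard basis of $\mathbb R^{J+1}$. Extend $e(\cdot)$ piecewise linearly to $[0,J]$, and by constants outside this interval. Define

$$\pi(z)_j=\Big(z_j-\max\big\{\tfrac18,\ \max_{|i-j|\ge2}z_i\big\}\Big)_+.$$

Two coordinates at distance at least two cannot both be positive. Hence $\pi(z)=r\,e(s)$, where $r=\|\pi(z)\|_1$ and $s\in[0,J]$ (arbitrary if $r=0$).

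Let $\alpha(r)=\min\{1,4r\}$. Let $\beta(r)$ equal $-2$ for $r\le1/4$ and $2$ for $r\ge1/2$, and be linear in between. Set

$$\Lambda(z)=(1-\alpha(r))\,e(0)+\alpha(r)\,e(s+\beta(r)).$$

**Lemma D.1.** *The map $\Lambda$ takes values in the simplex and has the following properties.*

1. *It depends on $z_i$ only through $\max\{z_i,1/8\}$. If $j\ge0$ and $z_i\le1/8$ for all $i>j$, then $\Lambda(z)$ is supported on $\{0,\dots,j+2\}$.*
2. *$\|\Lambda(z)-\Lambda(z')\|_1\le448\|z-z'\|_\infty$.*
3. *If $\|z-\Lambda(z)\|_\infty\le1/8$, then $z_J>1/8$.*

*Proof.* Part 1 follows from the definition.

For part 2, let $\nu=\|z-z'\|_\infty$. Each coordinate of $\pi$ changes by at most $2\nu$, and at most four coordinates change. So $|r-r'|\le\|\pi(z)-\pi(z')\|_1\le8\nu$, and $r\|e(s)-e(s')\|_1\le16\nu$. For $s,s'\in[0,J]$,

$$\min\{1,|s-s'|\}\le\|e(s)-e(s')\|_1\le2\min\{1,|s-s'|\},$$

and the upper bound holds on all of $\mathbb R$. For the lower bound with $s<s'$, pair $e(s')-e(s)$ with the vector whose $i$-th entry is $i-\lfloor s\rfloor-1$ clipped to $[-1,1]$. Therefore

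$$\|\Lambda(z)-\Lambda(z')\|_1\le2|\alpha(r)-\alpha(r')|+8r\|e(s)-e(s')\|_1+2|\beta(r)-\beta(r')|\le(64+128+256)\nu.$$

For part 3, first suppose $r\le1/4$. If $r=0$ or $s\le2$, then $\Lambda(z)=e(0)$. This forces $\pi(z)_0\ge3/4$, a contradiction. Otherwise take $j$ with $\pi(z)_j>0$. Then $j>s-1>1$, so $\Lambda(z)_j=0$ and $z_j\le1/8$, again a contradiction.

Hence $r>1/4$ and $\Lambda(z)=e(s')$, where $s'$ is $s+\beta(r)$ clipped to $[0,J]$. Off the support of $e(s')$, we have $z_i\le1/8$ and $\pi(z)_i=0$. On the support, $\pi(z)_i=(z_i-1/8)_+\ge e(s')_i-1/4$. Thus $r\ge1/2$ and $\beta(r)=2$.

Any $i$ with $\pi(z)_i>0$ satisfies $|i-s|<1$ and $|i-s'|<1$, so $s'<s+2$. The clipping is therefore active, and $s'=i=J$. ∎

**Lemma D.2.** *For $m\ge C$, there are a random smooth map $\Psi:\mathbb R^m\to\mathbb R^m$ and an event $\mathcal A$ with the following properties.*

1. *On $\mathcal A$, we have $\|\Psi(y)\|_\infty\le m^{-1/2}$ and $\|D\Psi(y)\|,\|D^2\Psi(y)\|\le C$ for all $y$. For $\|y\|\le2$, every entry of $D\Psi(y)$ is at most $C/m$ in absolute value.*
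2. *For any method making at most $e^{cm}$ queries to $(\Psi,D\Psi)$, with probability at least $7/8$ the event $\mathcal A$ holds and every query satisfies $\|y-\Psi(y)\|>1/32$.*

*Proof.* Let $N=\lfloor e^{cm}\rfloor$ and $J=2N$. Put $\bar\Lambda(z)=\mathbb E\Lambda(z+\xi)$, where the $\xi_i$ are independent with a fixed smooth density supported in $[-2^{-14},2^{-14}]$. By Lemma D.1, $\|\bar\Lambda-\Lambda\|_1\le1/32$ everywhere. Differentiating the density shows that each partial derivative of $\bar\Lambda$ of order one or two has $\ell_1$-norm at most $C$. Derivatives involving $z_i$ vanish when $z_i<1/16$.

Let $A$ have independent uniform columns $a_0,\dots,a_J\in\{\pm m^{-1/2}\}^m$. Let $\kappa$ be smooth and $[0,1]$-valued, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define

$$\Psi(y)=\kappa(\|y\|)\,A\bar\Lambda(A^\top y),\qquad\mathcal A=\{|\langle a_i,a_j\rangle|\le2^{-13}\text{ for all }i\ne j\}.$$

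By Hoeffding's inequality, $\mathcal A$ fails with probability at most $(J+1)^2e^{-2^{-27}m}$.

*Part 1.* Let $\|y\|\le3$, and suppose that $k$ indices satisfy $\langle a_i,y\rangle\ge1/16$. Summing these inequalities gives $k/16\le3\sqrt{k+2^{-13}k^2}$ on $\mathcal A$, so $k\le4608$. Thus only a bounded number of first and second partial derivatives of $\bar\Lambda$ are nonzero at $A^\top y$. Part 1 follows from the chain rule, $\|a_i\|=1$ and $|A_{vi}|=m^{-1/2}$.

*Part 2.* Suppose $\mathcal A$ holds and $\|y-\Psi(y)\|\le1/32$. Then $\|y\|\le2$, and $z=A^\top y$ satisfies

$$\|z-\Lambda(z)\|_\infty\le\tfrac1{32}+2^{-13}+\tfrac1{32}\le\tfrac18.$$

By Lemma D.1, $\langle a_J,y\rangle>1/8$. We show that the method is unlikely to query such a point.

Fix the method's random draws. Simulate it by answering its $t$-th query with the map obtained on replacing $a_i$ by zero for all $i>2t$. The $t$-th simulated query $y^t$ is then independent of the $a_i$ with $i>2t-2$. By Hoeffding's inequality, with probability at least $1-NJe^{-m/4608}$, every $y^t$ of norm at most $3$ satisfies $\langle a_i,y^t\rangle<1/16$ for all $i>2t-2$.

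On this event, part 1 of Lemma D.1 shows that all simulated values and derivatives are the true ones. The real and simulated runs thus coincide, and no query of norm at most $3$ has $\langle a_J,y\rangle>1/8$. For small $c$ and large $m$, the two failure probabilities sum to at most $1/8$. ∎

### D.2 A hard saddle function

Put $\varepsilon_0=2^{-14}$ and $\Sigma=\operatorname{diag}(I,-I)$.

**Lemma D.3.** *For $m\ge C$, there are a fixed diagonal matrix $\Omega$ with entries in $[c,C]$ and a random smooth function $h$, both in dimension $O(m^2)$, with the following property. Let $\Phi_0(X)=\frac12\langle X,\Sigma\Omega X\rangle$. For any method making at most $e^{cm}$ queries to $(h,\nabla h)$, with probability at least $7/8$ both of the following hold:*

1. *$|h|,\|\nabla h\|,\|\nabla^2h\|\le C$ everywhere.*
2. *Every query satisfies $\|\nabla(\Phi_0-h)(X)\|>\varepsilon_0$.*

*Proof.* Take $\Psi$ from Lemma D.2. All estimates below are made on $\mathcal A$.

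*Construction.* Let $q$ be a constant, chosen below. The variable $X$ has blocks $X_v=(y_{v,i},z_{v,i})_{|i|\le q}$ for $v\in[m]$, with $y_{v,i},z_{v,i}\in\mathbb R^m$. Fix two smooth functions:

- $\psi:[0,\infty)\to[-2,2]$ equals $p-2$ on $[0,7/2]$ and is constant on $[4,\infty)$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,-1/64]$ and $0$ on $[1/64,\infty)$.

Define

$$p_v=\sum_i\|z_{v,i}\|^2,\qquad\xi_v=\frac{\psi(p_v)}{\sqrt m},\qquad t_v=2+\sqrt m\,\Psi_v(\xi),\qquad H_v=\sum_i\langle z_{v,i},\Psi(y_{v,i})\rangle.$$

Note that $\|\xi\|\le2$ and $t_v\in[1,3]$. Put

$$\Phi_0=\sum_{v,i}\Big(\langle y_{v,i},z_{v,i}\rangle+\frac i{128}\|z_{v,i}\|^2\Big),\qquad h_0=\sum_v\chi(p_v-t_v)H_v.$$

With $\Phi=\Phi_0-h_0$ and $\chi_v=\chi(p_v-t_v)$, we have

$$\nabla_{y_{v,i}}\Phi=z_{v,i}-\chi_vD\Psi(y_{v,i})^\top z_{v,i},\qquad\nabla_{z_{v,i}}\Phi=y_{v,i}-\chi_v\Psi(y_{v,i})+\Big(\frac i{64}-\lambda_v\Big)z_{v,i},$$

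where the scalar

$$\lambda_v=2\sum_u\chi'(p_u-t_u)H_u\big(\mathbf 1\{u=v\}-\partial_v\Psi_u(\xi)\,\psi'(p_v)\big)$$

does not depend on $i$.

Whenever $\chi'(p_u-t_u)\ne0$, we have $p_u\le4$ and hence $|H_u|\le2\sqrt{2q+1}$. The entrywise bound on $D\Psi$ then gives $|\lambda_v|\le C\sqrt{2q+1}$, with $C$ independent of $q$. Fix $q$ so large that this is at most $q/64$. For each $v$, some index $i$ now satisfies $|i/64-\lambda_v|\le1/128$.

*Small gradients yield fixed points.* Suppose $\|\nabla\Phi(X)\|\le\varepsilon_0\sqrt m$. Call $v$ *good* if $\|\nabla_{X_v}\Phi\|\le1/64$. At most $2^{-16}m$ blocks are not good.

A good block cannot have $p_v\ge t_v+1/64$. In that case $\chi_v=0$, and the gradient in $(y_{v,i})_i$ would have norm $\sqrt{p_v}\ge1$.

If a good block has $p_v\le t_v-1/64$, then $\chi_v=1$ and $\|z_{v,i}\|\le2$. The index $i$ chosen above then satisfies $\|y_{v,i}-\Psi(y_{v,i})\|\le1/32$.

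Otherwise, every good block has $\sqrt m\,|\xi_v-\Psi_v(\xi)|=|p_v-t_v|<1/64$. For the remaining blocks, $\sqrt m\,|\xi_v-\Psi_v(\xi)|\le3$. Hence

$$\|\xi-\Psi(\xi)\|^2\le2^{-12}+9\cdot2^{-16}\le(1/32)^2.$$

Evaluating $(h_0,\nabla h_0)$ takes $O(m)$ queries to $(\Psi,D\Psi)$, at $\xi$ and at the $y_{v,i}$. We have shown that a small gradient makes one of these an approximate fixed point. So Lemma D.2 applies after decreasing $c$.

*Derivative bounds.* Write $h_0=\sum_v\Gamma(X_v,t_v)$. For $t\in[1,3]$, the function $\Gamma(X_v,t)$ vanishes when $p_v\ge4$, and its derivatives up to order two are bounded by $C$. Let primes denote derivatives along a unit direction $U=(U_v)$. Then

$$|\xi_v'|\le C\|U_v\|/\sqrt m,\qquad|\xi_v''|\le C\|U_v\|^2/\sqrt m.$$

We have $t'=\sqrt m\,D\Psi\,\xi'$ and $t''=\sqrt m\,(D^2\Psi[\xi',\xi']+D\Psi\,\xi'')$. The columns of $D\Psi(\xi)$ have $\ell_1$-norm at most $C$, so $\|t'\|\le C$ and $\|t''\|_1\le C$. It follows that $|h_0|\le Cm$ and

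$$|h_0'|\le C\sum_v(\|U_v\|+|t_v'|)\le C\sqrt m,\qquad|h_0''|\le C\sum_v(\|U_v\|^2+|t_v'|^2+|t_v''|)\le C.$$

Thus $h(X)=h_0(\sqrt mX)/m$ satisfies both claims, because $\Phi_0$ is quadratic.

Finally, the Hessian of $\Phi_0$ splits into blocks $\left(\begin{smallmatrix}0&1\\1&i/64\end{smallmatrix}\right)$, which have determinant $-1$ and bounded entries. A fixed orthogonal change of coordinates puts it in the form $\Sigma\Omega$. ∎

### D.3 Adding a drift

Let $h$ satisfy part 1 of Lemma D.3. Introduce a new variable $w$ and a point $w^*$ of norm $\rho\ge1$. Put $\vartheta(w)=\phi(\|w-w^*\|/\rho)$, where $\phi$ is smooth and $[0,1]$-valued, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. With $\lambda=C_1/\rho^2$, define

$$f_i(X,w)=\Phi_0(X)-\vartheta(w)h(X)+\frac\lambda2\|w\|^2+\langle u_i,w\rangle,\qquad F_i=(\Sigma\nabla_Xf_i,\nabla_wf_i). \tag{10}$$

This is the operator of a min-max problem: we maximize over the coordinates of $X$ where $\Sigma=-1$ and minimize over all others.

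**Lemma D.4.** *There are universal constants $C_1,L_0,\rho_0\ge1$ with the following property. If $\rho\ge\rho_0$ and $u_{\mathcal G}=-\lambda w^*$, then $F$ vanishes at $x^*=(0,w^*)$. It satisfies (QSM) with constant $\rho^{-2}$, and (Lip) and (SC) with constant $L_0$.*

*Proof.* Write $F=F_0+E$, where

$$F_0=(\Omega X,\lambda(w-w^*)),\qquad E=-(\vartheta\Sigma\nabla h,\ h\nabla\vartheta).$$

The map $E$ is bounded and Lipschitz with universal constants, and it vanishes when $\|w-w^*\|\le\rho/8$. Since $|\langle\nabla\vartheta,w-w^*\rangle|\le C$,

$$|\langle E,x-x^*\rangle|\le C\|X\|+C\le\tfrac12\langle\Omega X,X\rangle+C_2$$

for a universal $C_2\ge1$. Take $C_1=128C_2$, and take $\rho_0$ so large that $\lambda I\preceq\Omega$. Then (Lip) holds.

Let $W=\langle\Omega X,X\rangle+\lambda\|w-w^*\|^2$. Wherever $E\ne0$, we have $\lambda\|w-w^*\|^2\ge2C_2$. Hence, everywhere,

$$\langle F,x-x^*\rangle\ge W/2\ge\tfrac\lambda2\|x-x^*\|^2,\qquad\|F\|^2\le2\|F_0\|^2+2\|E\|^2\le CW.$$

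These inequalities give (QSM) and (SC). ∎

*Scaling.* Choose $\rho=\varepsilon_0\sqrt T/L_0$, and replace each $F_i$ by $x\mapsto aF_i(Lx/(aL_0))$ with $a=\varepsilon/\varepsilon_0$. The new operator satisfies (Lip) and (SC) with constant $L$. Its solution has norm $\varepsilon\sqrt T/L\le R$, and it satisfies (QSM) with constant $L/(L_0\rho^2)\ge L/T\ge\mu$.

We may therefore work with (10), with target residual $\varepsilon_0$ and heterogeneity bound $\zeta'=\zeta\varepsilon_0/\varepsilon$. In these units,

$$K_0:=\frac{\delta\zeta'^2}{2\lambda^2\rho^2}=c_0K \tag{11}$$

for a universal $c_0\in(0,1]$. By (2), $T\ge K$. So $\rho\ge\rho_0$ and $K_0\ge2$ whenever $K\ge C$.

### D.4 Proof of Theorem 3

If $\mathcal E(K)\le C$, the claim is vacuous for small $c$. So assume that $\mathcal E(K)$ is large, and hence that $K$ is large. Draw $h$ from Lemma D.3 with $m=\lceil\mathcal E(K)\rceil$. Put

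$$j=\min\{B,\lfloor K_0/2\rfloor\},\qquad k=\big\lfloor\min\{K_0/j,\ n/B\}\big\rfloor\ge2,\qquad g=\lfloor B/j\rfloor\ge\frac B{2j}.$$

If $K_0\le2B$, then $j\ge K_0/4$. Otherwise $j=B$ and $1+\min\{K_0,n\}/B\le k+2\le k^2$. In both cases, (7) gives

$$j\log k\ge c\,\mathcal E(K_0)\ge c\,\mathcal E(K). \tag{12}$$

*The workers.* Let $w\in\mathbb R^{jk}$, with basis $(e_{b,l})_{b\in[j],l\in[k]}$, and put $o_{b,l}=e_{b,l}-\frac1k\sum_{l'}e_{b,l'}$. Form $jk$ fixed groups of $g$ workers. Workers in group $(b,l)$ get $u_i=Mo_{b,l}$, where

$$M=\frac{G\lambda\rho}{g\sqrt{j(1-1/k)}}.$$

All other workers get $u_i=0$.

Draw independent uniform labels $l_1,\dots,l_j\in[k]$. The Byzantine set consists of the groups $(b,l_b)$ and $B-jg$ fixed workers outside all groups. There are enough workers, because $jkg+B-jg\le kB\le n$. Every worker reports its operator from (10).

The offsets $u_i$ sum to zero over $[n]$. Hence $u_{\mathcal G}=-\lambda w^*$, where

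$$w^*=\frac\rho{\sqrt{j(1-1/k)}}\sum_bo_{b,l_b},\qquad\|w^*\|=\rho. \tag{13}$$

By (11) and $jk\le K_0$, the heterogeneity is at most

$$\frac1G\sum_{i=1}^n\|u_i\|^2=\frac{kG}g\lambda^2\rho^2\le\frac{2jk}\delta\lambda^2\rho^2\le\zeta'^2.$$

By Lemma D.4, this is a min-max instance whenever $h$ satisfies part 1 of Lemma D.3. Its dimension is $O(m^2)+jk$, and $jk\le\min\{K,n\}$.

*The solution is hard to guess.* If two label sequences differ in $H$ places, their points (13) are at squared distance at least $2H\rho^2/j$. If both points lie in one ball of radius $\rho/4$, then $H\le j/8$. Such a ball therefore contains at most

$$\sum_{H\le j/8}\binom jHk^H\le(8ek)^{j/8}\le k^{3j/4}$$

of the $k^j$ possible points. Thus, for every fixed $w$,

$$\Pr\big(\|w-w^*\|\le\rho/4\big)\le k^{-j/4}. \tag{14}$$

*Coupling.* Run the method for $N$ queries against the reference oracle obtained from (10) by setting $\vartheta\equiv1$. The labeled reports of this oracle do not depend on $l_1,\dots,l_j$. By (14), with probability at least $1-Nk^{-j/4}$, every query has $\|w-w^*\|>\rho/4$. On this event the real and reference runs coincide, and every query satisfies

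$$\|F(X,w)\|\ge\|\nabla(\Phi_0-h)(X)\|.$$

Each reference query uses one evaluation of $(h,\nabla h)$. Take $N\le ce^{c\mathcal E(K)}$ with $c$ so small that Lemma D.3 applies and, by (12), $Nk^{-j/4}\le1/8$. With probability at least $3/4$, the instance is then valid and every query has residual above $\varepsilon_0$. By averaging, the method fails with probability at least $3/4$ on some fixed valid instance. ∎

### D.5 Proof of Theorem 4

Draw $h$ from Lemma D.3 with the given $m$. Draw $w^*$ from (13) with $j=m$ and $k=2$. Fix any regular set $\mathcal G$, and give $B$ of its workers the offset $u_i=-(G/B)\lambda w^*$. All other workers, including the Byzantine ones, get $u_i=0$. Then $u_{\mathcal G}=-\lambda w^*$. The heterogeneity is at most $(G/B)\lambda^2\rho^2\le\zeta'^2$, by (11) and $K_0\ge2$.

The $n-B$ workers with zero offset always send the same report, so a consistent rule returns that report. Their momenta also coincide, so the rule applied to momenta returns a known function of their past reports. As long as $\|w-w^*\|>\rho/4$, these reports do not depend on $w^*$.

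The coupling of Appendix D.4 therefore applies, with the bound $2^{-m/4}$ in (14). It gives failure probability at least $3/4$ for $N\le e^{cm}$, in dimension $O(m^2)$. ∎
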